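\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.2in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\LO}{\mathsf{LO}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\proofof}[1]{\bigskip\noindent\textbf{\large Proof of #1.} }

\title{\bf Distortion-based Random Utility Models\\ and the Identification of the True Preference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker (DM) has a true preference, but chooses according to random distortions of it. A theory of distortion lists the linear orders she may use. I study all the theories that ignore the names of the alternatives and are consistent across ground sets; compromise between opposite judgments is one of them. A theory identifies the DM's randomization, given her preference, on every ground set if and only if it passes a test on four alternatives. Every theory that passes the test also nearly identifies the preference: if the randomization has full support, menus with at most seven items determine it up to reversal, rotation, and the position of at most seven items. Under full support, the same holds, with seven replaced by a number depending on the theory, whenever the theory implies a linear equation that random utility does not. Finally, for arbitrary data on $n$ alternatives, a theory that forbids even one ranking leaves at most $c^n$ of the $n!$ preferences, where $c$ depends only on the theory.
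\end{abstract}

\section*{Introduction}

Guilt, haste, and self-restraint can lead a decision maker (DM) to act on a ranking that differs from her true preference. If the distortion varies from one occasion to the next, her choices follow a Random Utility Model (RUM). An analyst interested in welfare must then recover two unobserved objects from choice frequencies: the preference, and the randomization over its distortions.

\citet{Petralia2024} solves this problem for one kind of distortion, the \textit{compromise}, which sends the best $i$ items to the bottom and inverts their order. In that model both objects are identified, outside two degenerate cases. The argument exploits a special feature of compromises: each has a different top item, so that their probabilities can be read from a single menu. It is natural to ask whether identification is due to this feature, or whether it reflects a general principle. Two examples show what can go wrong. Rankings are written as words, from best to worst.

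\begin{example}[\textit{Selective guilt}]\label{EX:guilt}
A traveler prefers a resort ($r$) to a hotel ($h$), and the hotel to a tent ($t$). On each occasion she feels guilty about some set of options, not necessarily the best ones. She puts them last, and the more she likes one of them, the lower she ranks it. Her possible rankings are $rht$, $rth$, $htr$, and $thr$. With probabilities $0.4$, $0.1$, $0.3$, and $0.2$, they generate
\begin{center}
\begin{tabular}{ccccc}
\hline
 & $\{r,h,t\}$ & $\{r,h\}$ & $\{r,t\}$ & $\{h,t\}$\\ \hline
$r$ & $0.5$ & $0.5$ & $0.5$ & $0$\\
$h$ & $0.3$ & $0.5$ & $0$ & $0.7$\\
$t$ & $0.2$ & $0$ & $0.5$ & $0.3$\\ \hline
\end{tabular}
\end{center}
The true preference $rth$ has the same four distortions. No dataset can tell whether she really prefers the hotel or the tent.
\end{example}

\begin{example}[\textit{Two lapses}]\label{EX:lapses}
A recruiter ranks four candidates as $abcd$, but may misplace up to two of them. She could be right half of the time, and use $badc$ otherwise. She could also be always wrong, and use $bacd$ and $abdc$ equally often. As in the classical example of \citet{Fishburn1998}, the two randomizations generate the same choices from every menu.
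\end{example}

I show that these examples are representative. Call a \textit{theory} any rule that assigns a set of distortions to each true preference, ignores the names of the items, and is consistent across ground sets. I prove three results about all theories.

First, Example~\ref{EX:lapses} is the only obstacle to identifying the randomization. Given the preference, a theory identifies it on all ground sets if and only if it does not allow four rankings of the form $abcd$, $bacd$, $abdc$, $badc$ (Theorem~\ref{THM:square} and Corollary~\ref{COR:square}). The underlying theorem applies to an arbitrary set of linear orders.

Second, \textit{a theory that identifies the randomization must nearly identify the preference}. If the DM uses each distortion with positive probability, then any other preference that explains her choices coincides with the true one, up to reversal and rotation, once at most seven items are set aside (Theorem~\ref{THM:main}). The number seven depends neither on the theory nor on the number of alternatives. A theory that fails the four-item test gives a conclusion of the same kind, under full support and with its own bound, provided that it implies one linear equation that is not true of all RUMs (Lemma~\ref{LEM:span} and Theorem~\ref{THM:contour}).

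Third, every theory that forbids some ranking has welfare content for \textit{every} dataset with enough alternatives. At most $c^n$ of the $n!$ preferences fit the data, where $c$ depends only on the theory. This remains true if only pairs and triples are observed, with a small error (Theorem~\ref{THM:universal}).

Section~\ref{SEC:prelim} fixes notation. Section~\ref{SEC:model} defines theories and presents the results, with examples that mark their limits. Section~\ref{SEC:lit} discusses earlier work, and Section~\ref{SEC:concl} concludes. Proofs are in the Appendix.

\section{Preliminaries}\label{SEC:prelim}

A \textsl{ground set} $X$ is a finite nonempty set of $n$ \textsl{items}, and a \textsl{menu} is a nonempty subset of $X$. I write $\LO(X)$ for the set of strict linear orders on $X$, ${\succ}|_Y$ for the restriction of $\succ$ to $Y\subseteq X$, and $\max(A,\succ)$ for the best item of the menu $A$. The reverse of $\rhd$ is $-\rhd$. The \textsl{rotations} of $x_1\cdots x_n$ are the orders $x_{i+1}\cdots x_nx_1\cdots x_i$, for $0\le i<n$. The set of probability distributions on a finite set $S$ is $\Delta(S)$.

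\begin{definition}[\citealp{BlockMarschak1960}]
A \textsl{stochastic choice} $\rho$ assigns to each menu $A$ a probability distribution $\rho(\cdot,A)$ on $A$. It is a \textsl{RUM} if $\rho=\rho_P$ for some $P\in\Delta(\LO(X))$, where
\[\rho_P(x,A)=P\{\succ\,:\,x=\max(A,\succ)\}.\]
\end{definition}

I write $\rho_\succ$ when $P$ is concentrated on $\succ$. Let $U(x,\succ)=\{y:y\succ x\}$. A \textsl{contour} is a pair $(x,U)$ with $U\subseteq X\setminus\{x\}$, and the contours \textsl{of} $\succ$ are the $n$ pairs $(x,U(x,\succ))$. Since $\rho_P(x,A)$ is the probability that $U(x,\succ)\subseteq X\setminus A$, M\"obius inversion gives the identity of \citet{Falmagne1978}:
\begin{equation}\label{EQ:BM}
P\{\succ\,:\,U(x,\succ)=U\}=\sum_{B\subseteq U}(-1)^{|U\setminus B|}\rho_P(x,X\setminus B).
\end{equation}
Thus choice probabilities and contour probabilities are linear functions of each other.

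Let $[n]=\{1,\dots,n\}$, and identify a permutation $\pi$ in the symmetric group $S_n$ with the word $\pi(1)\cdots\pi(n)$. The \textsl{pattern of $\succ$ relative to $\rhd$} is obtained from the word $\succ$ by replacing each item with its rank in $\rhd$. An \textsl{$m$-pattern} of a permutation is a subsequence of length $m$, with its letters renumbered $1,\dots,m$ in increasing order. A permutation \textsl{avoids} $\tau\in S_m$ if $\tau$ is not among its $m$-patterns. I use two known facts.
\begin{enumerate}
\item[(MT)] For each permutation $\tau$ there is $c$ such that, for all $n$, at most $c^n$ elements of $S_n$ avoid $\tau$ \citep{MarcusTardos2004}.
\item[(S)] A permutation that avoids $2143$ and $3412$ is the union of an increasing and a decreasing subsequence \citep{Stankova1994}.
\end{enumerate}

\section{Distortion-based RUMs}\label{SEC:model}

\begin{definition}\label{DEF:theory}
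A \textsl{theory} $\D$ assigns to each ground set $X$ and each $\rhd\in\LO(X)$ a nonempty set $\D(\rhd)\subseteq\LO(X)$ of \textsl{distortions}, and satisfies:
\begin{enumerate}[\rm(i)]
\item \textit{neutrality}: there are sets $\D_n\subseteq S_n$ such that ${\succ}\in\D(\rhd)$ if and only if the pattern of $\succ$ relative to $\rhd$ belongs to $\D_{|X|}$;
\item \textit{consistency}: $\D(\rhd|_Y)=\{{\succ}|_Y:{\succ}\in\D(\rhd)\}$ for each nonempty $Y\subseteq X$.
\end{enumerate}
The theory is \textsl{vacuous} if $\D_n=S_n$ for all $n$.
\end{definition}

An experiment seldom includes all the items that the DM can rank. Consistency says that the rankings allowed on the included items do not depend on which other items exist.

\begin{example}\label{EX:theories}
Call a word \textsl{sorted} if it agrees with $\rhd$. Each of the following is a theory.
\begin{enumerate}[\rm(a)]
\item \textit{Compromise}: the patterns are $(i+1)\cdots n\;i\cdots 1$, for $0\le i<n$.
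\item \textit{Selective guilt}: a sorted word, followed by the reverse of a sorted word.
\item \textit{Categorization}: a sorted word, followed by another sorted word.
\item \textit{Rotation}: the rotations of $\rhd$.
\item \textit{Pivot}: a sorted word, then an arbitrary item, then a sorted word.
\item \textit{Single peak}: the orders that are single peaked with respect to $\rhd$.
\item \textit{$k$ lapses}: the orders that are sorted once at most $k$ items are deleted.
\item \textit{$k$-shuffle}: the unions of at most $k$ sorted subsequences.
\end{enumerate}
Words may be empty. In each case the description survives the deletion of an item, and a new item of any true rank can be inserted without violating it.
\end{example}

\begin{definition}
Fix a theory $\D$. A preference $\rhd$ \textsl{justifies} $\rho$ if $\rho=\rho_P$ for some $P\in\Delta(\D(\rhd))$. In this case $\rho$ is a \textsl{distortion-based RUM}. If $P$ can be chosen with full support on $\D(\rhd)$, then $\rhd$ \textsl{richly justifies} $\rho$. If the equality $\rho=\rho_P$ is required only on menus with at most $m$ items, then $\rhd$ \textsl{justifies $\rho$ up to size $m$}.
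\end{definition}

By consistency, if $\rhd$ (richly) justifies $\rho$, then $\rhd|_Y$ (richly) justifies the restriction $\rho|_Y$ of $\rho$ to the menus contained in $Y$.

\subsection{Identification of the randomization}

A set $\mathcal D\subseteq\LO(X)$ is \textsl{identified} if $P\mapsto\rho_P$ is injective on $\Delta(\mathcal D)$. Let $\mathcal D|_Y=\{{\succ}|_Y:{\succ}\in\mathcal D\}$.

\begin{definition}
A \textsl{Fishburn square} is a set $\{abcd,\,bacd,\,abdc,\,badc\}$, where $a,b,c,d$ are distinct items. A set $\mathcal D\subseteq\LO(X)$ is \textsl{square-free} if no restriction of $\mathcal D$ to four items contains a Fishburn square. A theory is \textsl{square-free} if $\D_4$ is.
\end{definition}

\begin{theorem}\label{THM:square}
For any nonempty $\mathcal D\subseteq\LO(X)$, the following are equivalent:
\begin{enumerate}[\rm(i)]
\item $\mathcal D|_Y$ is identified for every nonempty $Y\subseteq X$;
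\item $\mathcal D$ is square-free.
\end{enumerate}
\end{theorem}

In particular, whenever two different distributions generate the same choices, the union of their supports displays all the four rankings of Example~\ref{EX:lapses} on some four items. Definition~\ref{DEF:theory} turns Theorem~\ref{THM:square} into a finite test.

\begin{corollary}\label{COR:square}
The set $\D(\rhd)$ is identified for all $X$ and all $\rhd\in\LO(X)$ if and only if $\D$ is square-free.
\end{corollary}

There are only six squares to inspect. Theories (a)--(e) pass the test. Single peak fails it, because it allows $2314$, $3214$, $2341$, and $3241$. So does $k$ lapses, for $k\ge2$.

\subsection{Identification of the preference}

I begin with theories that predict that some contour probability is zero. They need not be square-free.

\begin{definition}
Let $E(\rhd)$ be the set of all contours of the orders in $\D(\rhd)$. The theory \textsl{excludes a contour on $m$ items} if some contour on $[m]$ is not in $E(12\cdots m)$. Let $G_m\subseteq S_m$ be the group of the relabelings of $[m]$ that map $E(12\cdots m)$ onto itself.
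\end{definition}

By \eqref{EQ:BM}, an excluded contour is a linear equation on the data. The next lemma shows that any other equation entails one of this kind.

\begin{lemma}\label{LEM:span}
Suppose that, for some $\rhd$ on $n$ items, all the stochastic choices justified by $\rhd$ satisfy an affine equation that some RUM violates. Then $\D$ excludes a contour on $4n+1$ items.
\end{lemma}

The RUMs on $n$ items span a linear space of dimension $(n-2)2^{n-1}+2$ \citep{ChambersTuransick2025}. Hence Lemma~\ref{LEM:span} applies as soon as $|\D_n|$ falls below this number for a single $n$. This is the case for $k$ lapses, whatever $k$ is.

\begin{theorem}\label{THM:contour}
Let $\D$ exclude a contour on $m$ items. There are positive integers $\ell,r$ with $\ell+r=m$ and the following property. If $|X|\ge m+2$, $\rhd$ richly justifies $\rho$, and $\rhd'$ justifies $\rho$ up to size $m$, then
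\begin{enumerate}[\rm(i)]
\item $\rhd'$ is a rotation of $\rhd$ or of $-\rhd$, or
\item one of $\rhd'$ and $-\rhd'$ is obtained from $\rhd$ by rearranging the first $\ell$ items among themselves, and the last $r$ items among themselves.
\end{enumerate}
If $G_m$ is trivial, then $\rhd'=\rhd$, and for this conclusion $|X|\ge m$ suffices.
\end{theorem}

Each type of ambiguity occurs. Single peak cannot separate $\rhd$ from $-\rhd$, rotation cannot separate $\rhd$ from its rotations, and selective guilt cannot order the two worst items. For compromise, $\D_3=\{123,231,321\}$. Here $1$ is the only item that is never second, and $2$ is the only item that is never last. Thus $G_3$ is trivial, and a richly justified dataset on three or more items reveals the preference exactly.

A square-free theory may exclude no contour at all, as pivot shows. Such a theory reveals the preference through inequalities. Combining the two sources of information gives the main result.

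\begin{theorem}\label{THM:main}
Let $\D$ be any square-free theory, and let $X$ be any ground set. Suppose that $\rhd$ richly justifies $\rho$, and that $\rhd'$ justifies $\rho$ up to size seven. Then there is a nonempty $Y\subseteq X$, with $|X\setminus Y|\le7$, such that $\rhd'|_Y$ is a rotation of $\rhd|_Y$ or of $-\rhd|_Y$.

If $\D$ excludes no contour on seven items, one can take $|X\setminus Y|\le 3$ and $\rhd'|_Y=\rhd|_Y$.
\end{theorem}

Full support is required only of the DM's actual randomization, and not of the rival explanation. By Corollary~\ref{COR:square}, each preference that justifies the whole dataset comes with a unique randomization.

In Theorem~\ref{THM:contour} the doubtful items lie at the ends of the ranking. In Theorem~\ref{THM:main} they may lie anywhere.

\begin{example}\label{EX:pivot}
Let $\D$ be pivot, and obtain $\rhd'$ from $\rhd$ by swapping any two consecutive items $a\rhd b$. An order in $\D(\rhd)\setminus\D(\rhd')$ has $a$ and $b$ in the same sorted word. It therefore has the form $u\,ab\,w$, and $u\,ba\,w\in\D(\rhd')$. Let $\bar u,\bar w$ be the sorted versions of $u,w$. A comparison of contours gives
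\[\rho_{uabw}=\rho_{ubaw}+\rho_{\bar uab\bar w}-\rho_{\bar uba\bar w}.\]
Either all the items of $u$ are $\rhd$-better than $a$, or all those of $w$ are $\rhd$-worse than $b$. In both cases $\bar uab\bar w$ and $\bar uba\bar w$ belong to $\D(\rhd)\cap\D(\rhd')$. Let $P$ be a full-support distribution on $\D(\rhd)$ that is close enough to the uniform distribution on this intersection. Substituting the displayed identity leaves all weights nonnegative, so $\rhd'$ justifies $\rho_P$.
\end{example}

\subsection{Degree of ambiguity}

Without their hypotheses, Theorems~\ref{THM:contour} and~\ref{THM:main} can fail by a wide margin. By neutrality, a deterministic dataset $\rho_\succ$ is justified by $|\D_n|$ preferences, which is $2^{n-1}$ for selective guilt. For large theories, even full support does not prevent exponential ambiguity.

\begin{example}\label{EX:shuffle}
Let $\D$ be $5$-shuffle, which forbids $654321$, and let ${\rhd}=12\cdots n$. Let $\rho$ be generated by the uniform distribution on the pivot distortions of $\rhd$. Pivot excludes no contour, so by Lemma~\ref{LEM:span} each $\rho_\succ$ is an affine combination of the choices of these orders. We can thus move a little mass to each order in $\D(\rhd)$ without changing $\rho$, and $\rhd$ richly justifies $\rho$.

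Now obtain $\rhd'$ by swapping any of the pairs $\{1,2\},\{3,4\},\dots$. A sorted word splits into its odd and its even letters, and both parts agree with $\rhd'$. Hence every pivot distortion of $\rhd$ lies in $\D(\rhd')$, and all these $2^{\lfloor n/2\rfloor}$ preferences justify $\rho$.
\end{example}

Exponential ambiguity is the worst that can happen. Say that $\rhd$ \textsl{$\varepsilon$-fits} $\rho$ if some $P\in\Delta(\D(\rhd))$ satisfies $|\rho_P(x,A)-\rho(x,A)|\le\varepsilon$ whenever $x\in A$ and $|A|\le3$.

\begin{theorem}\label{THM:universal}
For each theory that is not vacuous there are $c<\infty$ and $\varepsilon>0$ such that, for every ground set $X$ and every stochastic choice $\rho$ on $X$, at most $c^{|X|}$ preferences $\varepsilon$-fit $\rho$.
\end{theorem}

Describing a preference takes about $n\log_2n$ bits. Under the vacuous theory the data reveal none of them. Under any other theory that fits the data, they reveal all but $O(n)$.

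\begin{remark}
Theorem~\ref{THM:universal} does not follow from counting distortions, because mixtures of different orders can generate the same choices. By Carath\'eodory's theorem, some set of at most $n2^{n-1}$ orders generates the uniform choice $\rho(x,A)=1/|A|$. If this set were taken as $\D_n$, all $n!$ preferences would justify $\rho$. The theorem shows that consistency rules this out for large $n$. Moreover, triples are needed. If a theory allows both $\rhd$ and $-\rhd$, as compromise does, then every preference explains binary probabilities that are all equal to $1/2$.
\end{remark}

The bound also removes the need to search among $n!$ candidates. The revealed preference procedure is the same for all theories: add the items one at a time, and keep only the rankings that justify the data seen so far.

\begin{corollary}\label{COR:algorithm}
Fix a theory that is not vacuous, and such that membership in $\D_n$ can be decided in time $2^{O(n)}$. Given rational choice probabilities for all menus, one can list all the preferences that justify them, and hence test the theory, in time polynomial in the size of the dataset.
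\end{corollary}

\section{Relation with the literature}\label{SEC:lit}

\citet{Petralia2024} characterizes identification under compromise. For that theory his result is sharper than Theorem~\ref{THM:contour}, since it does not require full support. The results above show which parts of his conclusion hold for other distortions.

The idea of assigning to each welfare preference a set of possible rankings is due to \citet{RubinsteinSalant2012}. They observe the distorted rankings, and analyze satisficing and small assessment errors. \citet{BenkertNetzer2018} use a related framework to study nudging. Here only choice frequencies are observed, and the results concern all the theories of Definition~\ref{DEF:theory} at once. Errors that may only swap consecutive items violate consistency, and are outside this definition.

\citet{ApesteguiaBallesterLu2017} and \citet{Valkanova2024} study RUMs on ordered domains. Single peakedness is a theory in my sense. Single crossing is not, because it restricts the support as a whole. However, any given single-crossing collection is square-free: along it, two pairs that switch at most once take at most three joint configurations. Theorem~\ref{THM:square} therefore applies to it.

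The closest work to Theorem~\ref{THM:square} concerns general RUMs. \citet{Turansick2022} characterizes the datasets that have a unique representation among all distributions on $\LO(X)$. \citet{ChambersTuransick2025} find the largest size of an identified set of orders, and give a sufficient condition for identification. \citet{CaradonnaTuransick2026} characterize the distributions that generate the same choices, by means of swaps that generalize Fishburn's example. These conditions refer to rankings of the whole ground set. Theorem~\ref{THM:square} finds a complete square among the restrictions of the given orders, and so reduces identification on all subsets to a check on four items. \citet{KopsEtAl2026} study identification for abstract behavioral types, without a latent preference common to them.

Some of the tools have other sources. Lemma~\ref{LEM:groups} in the Appendix is a quantitative form of the classification by \citet{AtkinsonBeals2001} of pattern classes that are groups, later refined by \citet{Lehtonen2020}. I include a proof, based on their device of deleting adjacent letters, to obtain explicit bounds. The statistic used for Theorem~\ref{THM:universal} is a multi-sample Cram\'er--von Mises statistic \citep{Kiefer1959}. The classification of invariant random orders by \citet{JackaWarren2007} suggested that small menus should suffice there.

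\section{Concluding remarks}\label{SEC:concl}

Among neutral and consistent theories, a test on four items decides whether the randomization is identified. Under full support, passing it also guarantees that the preference is identified up to reversal, rotation, and seven items. Any theory that is not vacuous leaves at most exponentially many preferences, whatever the data.

Some questions remain open. I do not know the smallest number that can replace seven, and the constants in Theorem~\ref{THM:universal} are too poor for empirical use. For theories that contain a square and exclude no contour, I have only the exponential bound. Finally, all the results assume that the distribution of distortions does not depend on the menu. Some assumption of this kind is needed, since in the random attention model of \citet{CattaneoEtAl2020} a regular stochastic choice is compatible with every preference.

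\section*{Appendix: Proofs}

\proofof{Theorem~\ref{THM:square}}
(i)$\Rightarrow$(ii). The equal mixture of $abcd$ and $badc$ has the same contour probabilities as the equal mixture of $bacd$ and $abdc$. Hence a set containing a square is not identified.

(ii)$\Rightarrow$(i). Write $\langle C\rangle$ for the indicator of a condition $C$, viewed as a function of ${\succ}\in\mathcal D$. Let $V$ be the linear span of the functions $\langle x=\max(A,\succ)\rangle$. I show, by induction on $n$, that $V$ contains every real function on $\mathcal D$. Then each $P(\succ)$ is a linear function of $\rho_P$, so $\mathcal D$ is identified. Since restrictions of $\mathcal D$ are square-free, (i) follows.

The claim is clear for $n\le2$. Let $n\ge3$. Call a function \textsl{small} if it depends only on the restriction of $\succ$ to a proper subset of $X$. By the induction hypothesis, $V$ contains all small functions. By \eqref{EQ:BM}, it contains each $\langle U(x,\succ)=U\rangle$.

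\smallskip
\textit{Step 1.} For distinct $a,b,c$, let $t_{abc}=\langle{\succ}\text{ begins with }abc\rangle$. I claim that $t_{abc}\in V$. We have
\[t_{abc}+t_{bac}=\langle U(c,\succ)=\{a,b\}\rangle\in V,\qquad \sum_{c\ne a,b}t_{abc}=\langle U(b,\succ)=\{a\}\rangle\in V.\]
Fix $a$ and $b$. Call $c$ \textsl{mixed} if neither $t_{abc}$ nor $t_{bac}$ vanishes identically on $\mathcal D$. If $c$ is not mixed, then $t_{abc}$ is zero or equals $t_{abc}+t_{bac}$, so it belongs to $V$. If two distinct items $c,d$ were mixed, then $\mathcal D$ would contain orders beginning with $abc$, $bac$, $abd$, and $bad$. Their restrictions to $\{a,b,c,d\}$ would form a square. Hence at most one item is mixed, and the second identity gives $t_{abc}\in V$ for that item as well.

The same argument, read from the bottom of the ranking, shows that $t^*_{abc}=\langle{\succ}\text{ ends with }cba\rangle$ belongs to $V$. It uses the contours $(c,X\setminus\{a,b,c\})$ and $(b,X\setminus\{a,b\})$.

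\smallskip
\textit{Step 2.} For distinct $a,b,c$, let $R=X\setminus\{a,b,c\}$ and $s=\prod_{d\in R}\langle c\succ d\rangle$. Then
\[t_{abc}=\langle a\succ b\rangle\langle b\succ c\rangle s,\qquad
t^*_{abc}=\bigl(1-\langle a\succ b\rangle\bigr)\langle c\succ b\rangle\prod_{d\in R}\bigl(1-\langle c\succ d\rangle\bigr).\]
Expand the second product. One term is $\pm\langle a\succ b\rangle\langle c\succ b\rangle s$. Every other term omits $a$ or some $d\in R$, and is small. This gives the first inclusion below, and adding $t_{abc}$ gives the second:
\begin{equation}\label{EQ:two}
\langle a\succ b\rangle\langle c\succ b\rangle s\in V,\qquad \langle a\succ b\rangle s\in V.
\end{equation}

\textit{Step 3.} Let ${\succ_0}\in\mathcal D$ begin with $ab$. Its indicator is $\langle a\succ b\rangle h$, where $h$ is the indicator that $\succ$ agrees with $\succ_0$ on $X\setminus\{a\}$. By the induction hypothesis, $h$ is a linear combination of functions $\langle c=\max(A,\succ)\rangle$ with $c\in A\subseteq X\setminus\{a\}$. It remains to show that each product
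\[f=\langle a\succ b\rangle\langle c=\max(A,\succ)\rangle\]
is in $V$. If $A\cup\{a,b\}\ne X$, then $f$ is small. If $A=X\setminus\{a\}$ and $c=b$, then $f=\langle U(b,\succ)=\{a\}\rangle$. If $A=X\setminus\{a\}$ and $c\ne b$, then $f$ is the first function in \eqref{EQ:two}. If $A=X\setminus\{a,b\}$, it is the second. \qed

\proofof{Lemma~\ref{LEM:span}}
Assume that $\D$ excludes no contour on $4n+1$ items. Let $X=[n]$ and ${\rhd}=12\cdots n$. I show that the choices of the orders in $\D(\rhd)$ span those of all linear orders. The coefficients of such a combination sum to one, because $\sum_x\rho(x,X)=1$. Hence an affine equation that holds on $\D(\rhd)$ holds for all RUMs.

Consider $4n+1$ auxiliary items, with true preference
\[u_1v_1\cdots u_nv_n\;z\;u'_1v'_1\cdots u'_nv'_n.\]
Choose a distortion $\succ^*$ in which the items above $z$ are exactly the $u_i$ and the $u'_i$. For $0\le k\le n$ and $A\subseteq X$, let $\alpha_k(A)$ be the ranking of $A$ that $\succ^*$ induces when $i$ is represented by $u_i$ if $i\le k$, and by $u'_i$ if $i>k$. Define $\beta_k(A)$ in the same way, using $v_i$ and $v'_i$. By construction,
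\begin{equation}\label{EQ:outside}
x\notin A\quad\Longrightarrow\quad\alpha_{x-1}(A)=\alpha_x(A)\ \text{ and }\ \beta_{x-1}(A)=\beta_x(A).
\end{equation}
These representations preserve the true order. So neutrality and consistency give, for all $k$ and $A$,
\begin{equation}\label{EQ:cut}
\alpha_k(A)\,\beta_k(X\setminus A)\in\D(\rhd).
\end{equation}
If $A,\{x\},B$ partition $X$, we may represent $x$ by $z$ instead, and obtain
\begin{equation}\label{EQ:pivot}
\alpha_x(A)\,x\,\beta_x(B)\in\D(\rhd).
\end{equation}

Take a vector space with one basis vector $e(x,U)$ for each contour on $X$. For a word $w$ with distinct letters, let $\varphi(w)$ be the sum of the vectors $e(y,\{\text{letters before }y\})$ over the letters $y$ of $w$. Write $\equiv$ for equality modulo the span of $\{\varphi(\succ):{\succ}\in\D(\rhd)\}$.

Let $A,\{x\},B$ partition $X$, and let $k\in\{x-1,x\}$. By \eqref{EQ:outside}, the order in \eqref{EQ:pivot} and the order $\alpha_k(A\cup\{x\})\beta_k(B)$ from \eqref{EQ:cut} end with the same ranking of $B$. Subtracting their vectors yields
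\begin{equation}\label{EQ:step}
\varphi(\alpha_x(A))+e(x,A)\equiv\varphi\bigl(\alpha_k(A\cup\{x\})\bigr).
\end{equation}
It follows that $\varphi(\alpha_{x-1}(C))\equiv\varphi(\alpha_x(C))$ for all $C$ and $x$: use \eqref{EQ:step} if $x\in C$, and \eqref{EQ:outside} otherwise. Set $\psi(C)=\varphi(\alpha_0(C))$. Then \eqref{EQ:step} becomes $e(x,A)\equiv\psi(A\cup\{x\})-\psi(A)$. Summing over the contours of any ${\succ}\in\LO(X)$ gives
\[\varphi(\succ)\equiv\psi(X)-\psi(\varnothing)=\varphi(\alpha_0(X))\equiv0,\]
where the last step is \eqref{EQ:cut} with $A=X$. Since $\rho_\succ$ is a linear function of $\varphi(\succ)$, the claim follows. \qed

\proofof{Theorem~\ref{THM:contour}}
The proof rests on a fact about permutation groups.

\begin{lemma}\label{LEM:groups}
Let $G$ be a subgroup of $S_m$ that does not contain the transposition $(\ell\ \ell{+}1)$, where $1\le\ell<m$, and let $r=m-\ell$. Suppose that $n\ge m+2$, and that all the $m$-patterns of $\pi\in S_n$ lie in $G$. Then $\pi$ is a rotation of $12\cdots n$ or of its reverse, or else $\pi$, read forward or backward, differs from $12\cdots n$ only within the first $\ell$ letters and within the last $r$ letters.
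\end{lemma}

\begin{proof}
For $N\ge m$, let $C_N$ be the set of the elements of $S_N$ whose $m$-patterns lie in $G$. Each $m$-pattern of a product is a product of $m$-patterns of the factors, so $C_N$ is a group. For $N>m$, deleting a letter and renumbering maps $C_N$ into $C_{N-1}$. Let $\gamma[u,v]$ be the cycle $(u\ u{+}1\ \cdots\ v)$.

A \textsl{jump} is a pair of letters $j<k$ that are adjacent in the word $\pi$ and satisfy $k-j\ge2$. Given a jump, the word obtained by deleting $k$ is the image under $\gamma[j,k-1]$ of the word obtained by deleting $j$. Thus $\gamma[j,k-1]\in C_{n-1}$. Delete from this permutation the letter $k-1$, or $1$, or $n-1$. We find that $C_{n-2}$ contains, respectively,
\[\gamma[j,k-2],\qquad \gamma[j-1,k-2]\ \text{ if }j\ge2,\qquad\gamma[j,k-1]\ \text{ if }k\le n-1.\]
Two such cycles, on intervals that differ by one endpoint, generate all the permutations of the longer interval. Consequently, for each jump other than $\{1,n\}$,
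\begin{equation}\label{EQ:transp}
(t\ t{+}1)\in C_{n-2}\quad\text{whenever}\quad\max\{1,j-1\}\le t\le\min\{n-3,k-2\},
\end{equation}
and this range is nonempty.

Suppose first that $\{1,n\}$ is a jump. Then $\gamma[1,n-1]\in C_{n-1}$, so $\gamma[1,m]\in G$. By \eqref{EQ:transp}, another jump would put a transposition of consecutive letters in $G$. Together with $\gamma[1,m]$, it would generate $S_m$, which is impossible. Hence adjacent letters of $\pi$ are always consecutive modulo $n$, and $\pi$ is a rotation of $12\cdots n$ or of its reverse.

Suppose now that $\{1,n\}$ is not a jump. For $\ell\le t\le n-2-r$, the transposition $(t\ t{+}1)\in S_{n-2}$ has the $m$-pattern $(\ell\ \ell{+}1)$, so it is not in $C_{n-2}$. This range of $t$ is nonempty, and it lies between $1$ and $n-3$. By \eqref{EQ:transp}, each jump therefore satisfies $k\le\ell+1$ or $j\ge n-r$.

Let $\ell+1\le t\le n-r$. No jump has $j<t<k$, so the letters smaller than $t$ lie on one side of $t$ in $\pi$, and the larger ones lie on the other. Read $\pi$ in the direction in which $1$ precedes $n$. Then each such $t$ is preceded exactly by the smaller letters, as claimed.
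\end{proof}

The group $G_m$ is a proper subgroup of $S_m$. Indeed, let $(x,U)$ be an excluded contour. Any distortion has a contour $(y,U')$ with $|U'|=|U|$, and a relabeling that takes $(y,U')$ to $(x,U)$ is not in $G_m$. Hence $(\ell\ \ell{+}1)\notin G_m$ for some $\ell<m$. Let $r=m-\ell$.

Take $Y\subseteq X$ with $|Y|=m$, and compute the contour probabilities of $\rho|_Y$ from \eqref{EQ:BM}. Since $\rhd|_Y$ richly justifies $\rho|_Y$, they are positive on $E(\rhd|_Y)$. Since $\rhd'|_Y$ justifies $\rho|_Y$, they vanish outside $E(\rhd'|_Y)$. Thus $E(\rhd|_Y)\subseteq E(\rhd'|_Y)$. By neutrality, the relabeling that takes $\rhd|_Y$ to $\rhd'|_Y$ maps the first set bijectively onto the second. The two sets are therefore equal, and the pattern of $\rhd'|_Y$ relative to $\rhd|_Y$ lies in $G_m$.

Apply Lemma~\ref{LEM:groups} to the pattern of $\rhd'$ relative to $\rhd$ to obtain (i) or (ii). If $G_m$ is trivial, the two orders agree on each set of $m\ge2$ items, so they coincide. \qed

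\proofof{Theorem~\ref{THM:main}}
Suppose that $\D$ excludes a contour on seven items. If $n\le8$, let $Y$ be a singleton. If $n\ge9$, apply Theorem~\ref{THM:contour} with $m=7$. Take $Y=X$ in case (i), and remove the first $\ell$ and the last $r$ items of $\rhd$ in case (ii).

From now on, suppose that $\D$ excludes no contour on seven items.

\smallskip
\textit{Step 1: if $\{a,b,c,d\}=[4]$, then $\D_4$ contains $abcd$ or $badc$.}
Consider seven items with true preference $w_1w_2w_3\,z\,w'_2w'_3w'_4$. Choose a distortion in which the items above $z$ are exactly those with index $a$ or $b$. Restrict it to the following quadruples, in which the $i$-th entry represents $i\in[4]$:
\begin{gather*}
(z,w'_2,w'_3,w'_4),\quad(w_1,w'_2,w'_3,w'_4),\quad(w_1,z,w'_3,w'_4),\quad(w_1,w_2,w'_3,w'_4),\\
(w_1,w_2,z,w'_4),\quad(w_1,w_2,w_3,w'_4),\quad(w_1,w_2,w_3,z).
\end{gather*}
We obtain seven elements of $\D_4$, each of which puts $a$ and $b$ above $c$ and $d$. When $z$ represents $a$, the order begins with $ba$. When $z$ represents $b$, it begins with $ab$. So two consecutive quadruples in the list rank $a$ and $b$ differently. They differ in a single entry, which must represent $a$ or $b$, and hence they rank $c$ and $d$ in the same way. Thus $\D_4$ contains both $abcd$ and $bacd$, or both $abdc$ and $badc$.

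\smallskip
\textit{Step 2: the pattern $\pi$ of $\rhd'$ relative to $\rhd$ avoids $2143$, $3412$, and $4321$.}
These are the three products of two disjoint transpositions in $S_4$. If one of them occurs, there is $Z=\{a,b,c,d\}\subseteq X$ such that $\rhd'|_Z$ is obtained from $\rhd|_Z$ by exchanging $a$ with $b$, and $c$ with $d$. Since $\D$ is square-free, we can name the items within each pair so that $badc\notin\D(\rhd|_Z)$. Step 1 gives $abcd\in\D(\rhd|_Z)$, and neutrality gives $abcd\notin\D(\rhd'|_Z)$.

Every $P\in\Delta(\LO(Z))$ satisfies
\[P(abcd)-P(badc)=P\{U(b,\succ)=\{a\}\}-P\{U(d,\succ)=\{a,b\}\}.\]
By \eqref{EQ:BM}, this number is the same for all the distributions that generate $\rho|_Z$. It is positive because $\rhd|_Z$ richly justifies $\rho|_Z$. It is nonpositive because $\rhd'|_Z$ justifies $\rho|_Z$. This is a contradiction.

\smallskip
By (S), $\pi$ is the union of an increasing and a decreasing subsequence. The latter has at most three letters, since $\pi$ avoids $4321$. So $\rhd$ and $\rhd'$ agree once at most three items are removed. \qed

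\proofof{Theorem~\ref{THM:universal}}
Fix $\tau\in S_k\setminus\D_k$. By consistency, each element of $\D_n$ avoids $\tau$. By (MT), there is $c_0>1$ with $|\D_n|\le c_0^n$ for all $n$. Set $s=4k^4$ and $m=ks$.

\smallskip
\textit{Step 1: a test on $m$ items.} For $|Y|=m$ and $\rhd\in\LO(Y)$, I construct an affine function $F(\cdot,\rhd)$ of the choice probabilities from pairs and triples in $Y$, such that
\begin{enumerate}[\rm(a)]
\item $F(\rho_\succ,\rhd)\ge1$ for each ${\succ}\in\D(\rhd)$;
\item for each ${\succ}\in\LO(Y)$, the average of $F(\rho_\succ,\rhd)$ over $\rhd\in\LO(Y)$ is zero.
\end{enumerate}

Cut $\rhd$ into consecutive \textsl{blocks} $I_1,\dots,I_k$ of $s$ items each. Let $n_j(t)$ be the number of items of $I_j$ among the first $t$ items of $\succ$, and define
\[Q(\succ,\rhd)=\sum_{t=0}^m\sum_{j=1}^k\Bigl(n_j(t)-\frac tk\Bigr)^2.\]
Let $d(y,z)$ be the distance between the ranks of $y$ and $z$ in $\succ$. It equals the number of values of $t$ for which the first $t$ items include exactly one of $y$ and $z$. Since $\sum_jn_j(t)=t$,
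\[\sum_{j}\sum_{\{y,z\}\subseteq I_j}d(y,z)=\sum_{t}\sum_jn_j(t)\bigl(s-n_j(t)\bigr)=\frac{m^3-m}{6k}-Q(\succ,\rhd).\]
Moreover, for $y\neq z$,
\[d(y,z)=1+\sum_{w\ne y,z}\Bigl(\rho_\succ(w,\{w,y\})+\rho_\succ(w,\{w,z\})-2\rho_\succ(w,\{w,y,z\})\Bigr),\]
because each summand is the indicator that $w$ lies between $y$ and $z$. Hence $Q$ is an affine function of the choices from pairs and triples.

If $\rhd$ is uniformly random, then $n_j(t)$ is hypergeometric, with mean $t/k$ and variance $\frac1k(1-\frac1k)\frac{t(m-t)}{m-1}$. For every $\succ$, the mean of $Q$ is therefore
\[\bar Q=\Bigl(1-\frac1k\Bigr)\frac{m(m+1)}6\le\frac{m^2}6.\]

Now let ${\succ}\in\D(\rhd)$, and cut $\succ$ into $k$ consecutive \textsl{windows} of $s$ items each. If each block met each window, we could pick an item of $I_{\tau(i)}$ from the $i$-th window for all $i$, and obtain the pattern $\tau$. So some block $I_j$ misses some window, and $n_j(t)$ is constant for $s+1$ consecutive values of $t$. The corresponding numbers $n_j(t)-t/k$ form an arithmetic progression with difference $-1/k$. It follows that
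\[Q(\succ,\rhd)\ge\frac{s(s+1)(s+2)}{12k^2}\ge\frac{s^3}{12k^2}=\frac{m^2}3.\]
Thus $F=6(Q-\bar Q)/m^2$ satisfies (a) and (b). Let $B$ be the maximum of $|F(\rho_\succ,\rhd)|$, and let $\Lambda$ be the sum of the absolute values of the coefficients of the choice probabilities in $F$. Both depend only on $k$.

\smallskip
\textit{Step 2: two preferences that cannot be confused.} Choose an integer $L>8mB^2\ln c_0$. Let $Z$ have $N=m^L$ items, and fix $\rhd\in\LO(Z)$. I construct a random order $\rhd'$ on $Z$ in $L$ rounds.

Initially, $Z$ is the only \textsl{cell}. In each round, divide every cell into \textsl{groups} of $m$ items by a fixed rule. Draw an independent uniform linear order on each group, and give each item its rank in the group as a new digit. The new cells consist of the items that share all the digits received so far. Each round divides the size of the cells by $m$, so the final cells are singletons. Let $\rhd'$ order the items lexicographically by their digits.

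List the $M=LN/m$ groups as $Y_1,\dots,Y_M$, round by round. The group $Y_i$ is determined by the earlier draws, and the order drawn on it is $\rhd'|_{Y_i}$. Define
\[H(\rho)=\frac1M\sum_{i=1}^MF\bigl(\rho|_{Y_i},\rhd'|_{Y_i}\bigr).\]
Fix ${\succ}\in\D(\rhd)$. By (b), each summand of $MH(\rho_\succ)$ has mean zero given the earlier draws, and its absolute value is at most $B$. By the inequality of \citet{Azuma1967}, a sum of $M$ such terms is at least $\lambda>0$ with probability at most $\exp(-\lambda^2/(2MB^2))$. Hence the probability that $H(\rho_\succ)\ge1/2$ for some ${\succ}\in\D(\rhd)$ is at most
\[c_0^N\exp\Bigl(-\frac{LN}{8mB^2}\Bigr)<1.\]

Fix an outcome in which this does not happen. Then $H(\rho_P)<1/2$ for each $P\in\Delta(\D(\rhd))$. By consistency and (a), $H(\rho_{P'})\ge1$ for each $P'\in\Delta(\D(\rhd'))$. Let $\varepsilon=1/(4\Lambda)$. Any such $\rho_P$ and $\rho_{P'}$ must differ by more than $2\varepsilon$ in some choice probability from a pair or a triple. So $\rhd$ and $\rhd'$ never $\varepsilon$-fit the same stochastic choice.

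\smallskip
\textit{Step 3: counting.} Let $\pi\in S_N$ be the pattern of this $\rhd'$ relative to $\rhd$. It depends only on the theory. Suppose that $\rhd_1$ and $\rhd_2$ both $\varepsilon$-fit a stochastic choice $\rho$ on some $X$. By consistency, their restrictions to any subset $\varepsilon$-fit the restriction of $\rho$. By neutrality and Step 2, the pattern of $\rhd_2$ relative to $\rhd_1$ avoids $\pi$. Keeping $\rhd_1$ fixed, (MT) leaves at most $c^{|X|}$ possibilities for $\rhd_2$, where $c$ depends only on $\pi$. \qed

\proofof{Corollary~\ref{COR:algorithm}}
Each element of $\D_{j+1}$ arises by inserting the letter $j+1$ into an element of $\D_j$. Since $|\D_j|\le c_0^j$, the sets $\D_1,\dots,\D_n$ can be listed in time $2^{O(n)}$.

Enumerate $X$ arbitrarily, and let $X_j$ contain the first $j$ items. Let $J_j$ be the set of the orders on $X_j$ that justify $\rho|_{X_j}$. By Theorem~\ref{THM:universal}, $|J_j|\le c^j$. Each element of $J_{j+1}$ restricts to an element of $J_j$, so there are at most $(j+1)c^j$ candidates for $J_{j+1}$. Checking a candidate is a linear feasibility problem with at most $c_0^{n}$ variables and $n2^n$ equations, and can be done in time polynomial in the size of that problem. The dataset has at least $2^n-1$ entries, so the total time is polynomial in its size. \qed

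\end{document}
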